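# Secrecy Capacity with Unreliable Entanglement Assistance Beyond Degraded Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret communication over a finite-dimensional memoryless quantum wiretap channel when the entanglement meant for the receiver may end up with the eavesdropper. Lederman and Pereg gave an achievable region of guaranteed and excess rates, and showed that its regularization is the capacity region if the channel is degraded. We prove a larger inner bound whose regularization is the capacity region of every such channel. The largest total rate has a single-letter formula, with auxiliary systems of unrestricted finite dimension. The enlargement is necessary: for a classical ternary channel, the earlier region is zero at every blocklength, whereas an excess rate above 0.1 bit is achievable. For degraded channels, we obtain the whole region in single-letter form, with bounded auxiliaries, if the main channel is entanglement breaking or the eavesdropper holds the entire environment.

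## I. Introduction

A wiretap code uses channel noise to keep a message secret. Wyner [4] introduced the idea, and Cai, Winter and Yeung [5] and Devetak [6] extended it to quantum channels. Shared entanglement can raise communication rates [7], but it has to be distributed first, and the distribution may fail. Pereg, Deppe and Boche [8] therefore proposed sending two messages. The receiver always decodes a *guaranteed* message, at rate $R$. He decodes an *excess* message, at rate $R'$, only if the entanglement has arrived.

Lederman and Pereg [1] considered failure by interception. The share that Alice sends to Bob may be captured by Eve, and both messages must stay secret even then. They proved an inner bound for general channels and a regularized capacity formula for degraded channels. Their later work added semantic security [2] and a single-letter region for the erasure channel [3]. To our knowledge, the capacity region under interception has remained open for non-degraded channels. Even for $R=0$, which is the model of Qi, Sharma and Wilde [10], a single-letter formula was known only under degradedness.

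We establish the following results for finite-dimensional memoryless channels.

1. A new inner bound contains that of [1], and its regularization is the capacity region of every wiretap channel (Theorems 3 and 4).
2. The maximum of $R+R'$, which is also the capacity in the model of [10], equals $\sup\,[I(U;B|G)-I(U;E|G)]$ over one channel use. We do not bound the dimensions of $U$ and $G$ (Theorem 5).
3. The formula of [1] does not extend to general channels. For a family of classical ternary channels it gives only the origin, while the excess capacity is positive (Theorem 6).
4. The region is single-letter, with explicit dimension bounds, for degraded channels that are isometric or have an entanglement-breaking main channel (Theorem 7).

The new bound lets the entanglement play two roles. One part, $U$, carries the excess message, as in dense coding. Another part, $G$, acts as side information for whoever holds it. Quantum side information can be worth more to Bob than to Eve, even when Eve has the less noisy channel.

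The proofs draw on several earlier ideas. We use the two-layer superposition structure of [1], [8]. We first design joint states of the input and the resource, and then obtain an encoder from Uhlmann's theorem, as Cai and Winter [11] did for one message and a prescribed tripartite resource. Replacing a quantum auxiliary by a random unitary label comes from work on the quantum one-time pad [12], [13]. In particular, Brandão and Oppenheim [12] found a difference of conditional mutual informations as the optimal rate for a shared state and an insecure noiseless channel. The telescoping identity in our converses is that of Csiszár and Körner [15], in the quantum form used by Smith, Smolin and Winter [14].

Section II gives the model, Section III reviews earlier results, and Section IV states ours. Sections V–VIII contain the proofs, and Section IX discusses what remains open.

## II. Definitions

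### A. Basic Definitions

All systems are finite-dimensional, all rates are nonnegative, and logarithms are to base 2. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h_2$ for the binary entropy. Identity maps are omitted, and codebook sizes such as $2^{nR}$ are rounded to integers. For a family of states $\tau^x$, we put $\tau^{x^n}=\bigotimes_i\tau^{x_i}$. Standard facts of quantum information theory can be found in [21].

### B. Wiretap Channel

A wiretap channel $\mathcal N_{A\to BE}$ has a main channel $\mathcal L_{A\to B}$ and an eavesdropper's channel $\overline{\mathcal L}_{A\to E}$ as its marginals. It is *degraded* if $\overline{\mathcal L}=\mathcal P\circ\mathcal L$ for some channel $\mathcal P$. It is *isometric* if it acts by an isometry, so that Eve holds the whole environment of $\mathcal L$. The degraded isometric channels are thus the Stinespring dilations of degradable channels.

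For a state $\omega_{UGA}$, entropies involving $B$ or $E$ are evaluated after $\mathcal N$ acts on $A$. Define Bob's advantage by
$$J(U|G)=I(U;B|G)-I(U;E|G)=H(U|EG)-H(U|BG),\tag{1}$$
and write $J(U)$ when $G$ is trivial. The chain rule gives
$$J(UV|G)=J(V|G)+J(U|GV).\tag{2}$$
For a degraded channel, $J\ge0$ by data processing.

For a state on $UGA^n$, let $J^{(n)}$ refer to $\mathcal N^{\otimes n}$, and let $J_i$ refer to the $i$th use. With $T_i=(B^{i-1},E_{i+1}^n)$,
$$J^{(n)}(U|G)=\sum_{i=1}^n\big[H(U|B^{i-1}E_i^nG)-H(U|B^iE_{i+1}^nG)\big]=\sum_{i=1}^nJ_i(U|GT_i).\tag{3}$$
The system $T_i$ is produced without acting on $A_i$, so each summand is an instance of (1). The identity also holds when the $n$ channels are different.

### C. Coding with Unreliable Assistance

**Definition 1** (see [1]). A $(2^{nR},2^{nR'},n)$ code consists of:

- a pure state $\Psi_{G_AG_B}$ that does not depend on the messages;
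- encoding channels $\mathcal F^{(m,m')}_{G_A\to A^n}$, for $m\in[1:2^{nR}]$ and $m'\in[1:2^{nR'}]$;
- a POVM $\{D^*_m\}$ on $B^n$ and a POVM $\{D_{m,m'}\}$ on $B^nG_B$.

The output state is $\rho^{m,m'}_{B^nE^nG_B}=\mathcal N^{\otimes n}\circ\mathcal F^{(m,m')}(\Psi)$. Bob knows whether he has $G_B$ and chooses his measurement accordingly. His two error probabilities are
$$1-\mathrm{Tr}[D^*_m\rho^{m,m'}_{B^n}]\qquad\text{and}\qquad1-\mathrm{Tr}[D_{m,m'}\rho^{m,m'}_{B^nG_B}].$$
For independent uniform messages, the leakage is $\ell=I(MM';E^nG_B)$.

A pair $(R,R')$ is *achievable* if there are codes whose average error probabilities and leakage tend to zero as $n\to\infty$. The capacity region $\mathcal C(\mathcal N)$, denoted $\mathcal C_{\text{S-EA*}}(\mathcal N)$ in [1], is the closure of the set of achievable pairs.

**Remark 1.** The criterion above is *strong* secrecy. *Weak* secrecy asks only that $\ell/n\to0$. The *semantic* criterion of [2] asks that both maximal error probabilities vanish, together with
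$$\Delta=\min_\theta\max_{m,m'}\tfrac12\big\|\rho^{m,m'}_{E^nG_B}-\theta\big\|_1,$$
where $\theta$ ranges over states. By the Alicki–Fannes–Winter inequality [18],
$$\ell\le2n(R+R')\Delta+(1+\Delta)\,h_2\!\Big(\frac{\Delta}{1+\Delta}\Big).$$
Hence each of the other two criteria implies the weak one. Codes with exponentially small maximal errors and $\Delta$ satisfy all three.

## III. Previous Work

### A. No Assistance and Reliable Assistance

The unassisted secrecy capacity is $C_{\rm S}(\mathcal N)=\sup_n\frac1n\max J^{(n)}(X)$, where the maximum is over input ensembles with a classical label $X$ [5], [6]. The entanglement-assisted secrecy capacity $C_{\text{S-EA}}(\mathcal N)$ of [10] is the largest $R'$ at $R=0$ under the semantic criterion.

**Theorem 1** (see [10]). For every wiretap channel, $C_{\text{S-EA}}(\mathcal N)\ge\sup_{\omega_{UA}}J(U)$. Equality holds if the channel is degraded.

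For an isometric $\mathcal N$, the quantum capacity of $\mathcal L$ assisted by symmetric side channels is [14]
$$Q_{\rm ss}(\mathcal L)=\tfrac12\sup_{\omega_{UGA}}\big[H(U|EG)-H(U|BG)\big].\tag{4}$$

### B. Unreliable Assistance

Let $\mathcal R_{\rm LP}(\mathcal N)$ be the union of the rectangles
$$R\le[I(X;B)-I(X;EG_2)]_+,\qquad R'\le[I(G_2;B|X)-I(G_2;E|X)]_+,\tag{5}$$
over states $\sum_xp(x)|x\rangle\langle x|\otimes\mathcal F^{(x)}_{G_1\to A}(\varphi_{G_1G_2})$, where $[t]_+=\max(t,0)$.

**Theorem 2** (see [1]). For every wiretap channel, $\mathcal C(\mathcal N)\supseteq\mathcal R_{\rm LP}(\mathcal N)$. If the channel is degraded, then $\mathcal C(\mathcal N)$ is the closure of $\bigcup_n\frac1n\mathcal R_{\rm LP}(\mathcal N^{\otimes n})$.

Our proofs do not use Theorems 1 and 2.

## IV. Results

### A. Inner Bound

Define
$$\mathcal R(\mathcal N)=\bigcup_\omega\left\{(R,R'):\ \begin{aligned}R&\le[I(X;B)-I(X;EG)]_+\\ R'&\le[I(U;B|GX)-I(U;E|GX)]_+\end{aligned}\right\},\tag{6}$$
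where the union is over all states
$$\omega_{XUGA}=\sum_xp(x)|x\rangle\langle x|\otimes\omega^x_{UGA}.$$
The marginals $\omega^x_{UG}$ may depend on $x$.

**Theorem 3.** For every wiretap channel, $\mathcal C(\mathcal N)\supseteq\mathcal R(\mathcal N)\supseteq\mathcal R_{\rm LP}(\mathcal N)$. This holds under each criterion in Remark 1.

**Remark 2.** The second inclusion follows by taking $U=G_2$ and a trivial $G$. This choice keeps the excess rate in (5) and lowers the penalty on the guaranteed rate from $I(X;EG_2)$ to $I(X;E)$.

### B. Regularized Capacity Formula

**Theorem 4.** For every wiretap channel,
$$\mathcal C(\mathcal N)=\overline{\bigcup_{n\ge1}\frac1n\mathcal R(\mathcal N^{\otimes n})}.$$
The region is convex, and it is the same under the weak, strong and semantic criteria.

### C. Sum Capacity

Define
$$W(\mathcal N)=\sup_{\omega_{UGA}}\big[I(U;B|G)-I(U;E|G)\big],\tag{7}$$
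where $U$ and $G$ have arbitrary finite dimensions. Note that $0\le W(\mathcal N)\le2\log\dim B$.

**Theorem 5.** For every wiretap channel,
$$\max_{(R,R')\in\mathcal C(\mathcal N)}(R+R')=C_{\text{S-EA}}(\mathcal N)=W(\mathcal N).$$
The quantity $W$ is additive under tensor products. If $C_{\rm S}(\mathcal N)=0$, then $\mathcal C(\mathcal N)=\{0\}\times[0,W(\mathcal N)]$. If $\mathcal N$ is isometric, then $W(\mathcal N)=2Q_{\rm ss}(\mathcal L)$.

### D. Separation from the Earlier Formula

Different one-letter regions can have the same regularization. The next result shows that (5) and (6) do not.

Let $\mathcal N_\eta$ measure a qutrit in the computational basis, with outcome $Y\in\{0,1,2\}$. Bob receives one of the two symbols different from $Y$, chosen uniformly. Independently, Eve receives $Y$ with probability $\eta$ and an erasure otherwise.

**Theorem 6.** Let $\frac12\le\eta<1$. Then $\mathcal R_{\rm LP}(\mathcal N_\eta^{\otimes n})=\{(0,0)\}$ for every $n$, whereas
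$$\mathcal C(\mathcal N_\eta)=\{0\}\times[0,W(\mathcal N_\eta)]\quad\text{with}\quad W(\mathcal N_\eta)>0.$$
Moreover, $W(\mathcal N_{1/2})\ge\frac14\log\frac43>0.103$.

**Remark 3.** The proof also shows that the regularized lower bound of Theorem 1 is zero for these channels. Taking tensor powers makes the gap arbitrarily large.

**Remark 4.** Zhu and Wang [16] constructed a quantum channel for which Eve dominates Bob at every blocklength, but not after conditioning on a quantum system (see also [17]). That domination concerns classical labels. Since $G_2$ in (5) is quantum, Theorem 6 requires domination for all quantum references, which we prove directly.

### E. Single-Letter Regions for Degraded Channels

Let $d_A=\dim A$. Define $\mathcal R_0(\mathcal N)$ as the union of the rectangles
$$R\le I(X;B)-I(X;E),\qquad R'\le I(U;B|X)-I(U;E|X),\tag{8}$$
over states $\sum_xp(x)|x\rangle\langle x|\otimes\psi^x_{UA}$ with each $\psi^x$ pure, $\dim U=d_A$, and $|\mathcal X|\le d_A^2+1$.

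**Theorem 7.** Let $\mathcal N$ be degraded.

(a) $\mathcal R(\mathcal N)=\mathcal R_0(\mathcal N)$, and this set is compact and convex.

(b) If $\mathcal L$ is entanglement breaking, then $\mathcal C(\mathcal N)=\mathcal R_0(\mathcal N)$.

(c) If $\mathcal N$ is isometric, then
$$\mathcal C(\mathcal N)=\mathcal R_0(\mathcal N)=\{(R,R'):2R+R'\le2Q\},$$
where $Q=\max_\rho[H(\mathcal L(\rho))-H(\overline{\mathcal L}(\rho))]$ is the quantum capacity of $\mathcal L$.

**Remark 5.** Part (b) is a secrecy counterpart of Pereg's theorem for entanglement-breaking channels [9]. Part (c) extends the optimality of time division from the erasure channel [3] to all degradable channels whose environment is held by Eve. For amplitude damping with parameter $0.3$, the achievable region computed in [2] has a disconnected boundary. Part (c) shows that the capacity region is the triangle $2R+R'\le2Q\approx0.656$.

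## V. Proof of Theorem 3

We first design joint states of the channel input and the resource, as though Alice could prepare both after seeing the messages. Secrecy forces the resource marginal to be almost independent of the messages. This lets her produce the states from entanglement that was distributed in advance.

We need the following form of the packing and covering lemmas, which is derived in the Appendix.

**Lemma 8.** Let $\tau_{XVZ}=\sum_{x,v}p(x)p(v|x)|x,v\rangle\langle x,v|\otimes\tau_Z^{x,v}$ and $\tau^x_Z=\sum_vp(v|x)\tau_Z^{x,v}$. Draw $X^n$ i.i.d. from $p(x)$. Given $X^n$, draw $V^n(1),\dots,V^n(N)$ independently from $\prod_ip(v_i|X_i)$, where $\frac1n\log N\to r$.

(a) If $r<I(V;Z|X)$, there is a POVM, depending on the drawn sequences, that identifies a uniform index $j$ from $\tau_Z^{X^n,V^n(j)}$ with exponentially small expected error.

(b) If $r>I(V;Z|X)$, then $\mathbb E\big\|\frac1N\sum_j\tau_Z^{X^n,V^n(j)}-\tau_Z^{X^n}\big\|_1$ is exponentially small.

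Taking $X$ constant gives the unconditional form of the lemma.

### A. Notation

Fix $\omega_{XUGA}$, and put $S=(U,G)$ and $d=\dim U$. Let $\Sigma_v$, $v\in[1:d^2]$, be the Heisenberg–Weyl unitaries on $U$. Let $V$ be uniform and independent of $X$, and set
$$\tau^{x,v}_{SA}=\Sigma_v\,\omega^x_{UGA}\,\Sigma_v^\dagger.$$
Then $\tau^{x,v}_A=\omega^x_A$, and averaging over $v$ gives $\tau^x_{SA}=(I_U/d)\otimes\omega^x_{GA}$. Consequently,
$$I(X;B)_\tau=I(X;B)_\omega,\qquad I(X;ES)_\tau=I(X;EG)_\omega.\tag{9}$$
For $Z\in\{B,E\}$, we also have $I(V;ZS|X)_\tau=\log d-H(U|ZGX)_\omega$. Hence
$$I(V;BS|X)_\tau-I(V;ES|X)_\tau=J(U|GX)_\omega.\tag{10}$$

Suppose that both bounds in (6) are positive, and take $R$ and $R'$ strictly below them. By (9) and (10), we can choose randomization rates $R_0,R_0'$ with
$$I(X;ES)_\tau<R_0<I(X;B)_\tau-R,\tag{11}$$
$$I(V;ES|X)_\tau<R_0'<I(V;BS|X)_\tau-R'.\tag{12}$$

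If the first bound is zero, fix $X$ at a value maximizing $J(U|G)_{\omega^x}$ and take $R=R_0=0$. If the second is zero, discard $U$ and take $R'=R_0'=0$. In either case the affected layer has a single deterministic codeword. Its error and covering terms below then vanish identically, and its rate condition is not needed.

### B. Code Construction

*Codebooks.* Draw independent sequences $x^n(m,k)$, each i.i.d. from $p$, for $m\in[1:2^{nR}]$ and $k\in[1:2^{nR_0}]$. For each $(m,k)$, draw independent uniform sequences $v^n(m',k'|m,k)$, for $m'\in[1:2^{nR'}]$ and $k'\in[1:2^{nR_0'}]$.

*Target states.* Assign to $(m,m')$ the state
$$\sigma^{m,m'}_{S^nA^n}=2^{-n(R_0+R_0')}\sum_{k,k'}\tau_{SA}^{x^n(m,k),\,v^n(m',k'|m,k)}.\tag{13}$$
The system $S^n$ will serve as $G_B$. We analyze these states first and construct the encoder in Subsection F.

### C. Error Analysis

Bob's marginal state for a pair of codewords is $\tau_B^{x^n(m,k)}$, whatever the inner codeword. By (11) and the unconditional form of Lemma 8(a), there is a POVM $\{\Lambda_{m,k}\}$ on $B^n$ that finds $(m,k)$ with exponentially small expected average error. Put $D^*_m=\sum_k\Lambda_{m,k}$.

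By (12) and Lemma 8(a), for each $(m,k)$ there is a POVM $\{\Upsilon_{m',k'|m,k}\}$ on $B^nS^n$ that finds $(m',k')$ with exponentially small expected average error. Define the POVM
$$D_{m,m'}=\sum_{k,k'}\sqrt{\Lambda_{m,k}}\;\Upsilon_{m',k'|m,k}\,\sqrt{\Lambda_{m,k}}.$$

Consider one codeword state $\tau$, and let $\Lambda$ and $\Upsilon$ be its correct POVM elements. Write $e_1=1-\mathrm{Tr}[\Lambda\tau]$ and $e_2=1-\mathrm{Tr}[\Upsilon\tau]$. The gentle operator lemma gives $\|\tau-\sqrt\Lambda\tau\sqrt\Lambda\|_1\le2\sqrt{e_1}$, so the combined error is at most $e_2+2\sqrt{e_1}$. By concavity of the square root, both decoders have exponentially small expected average error on the states (13).

### D. Secrecy Analysis

Put $\theta=\tau_{ES}^{\otimes n}$. By the triangle inequality,
$$\begin{aligned}\big\|\sigma^{m,m'}_{E^nS^n}-\theta\big\|_1\le{}&2^{-nR_0}\sum_k\Big\|2^{-nR_0'}\sum_{k'}\tau_{ES}^{x^n(m,k),\,v^n(m',k'|m,k)}-\tau_{ES}^{x^n(m,k)}\Big\|_1\\&+\Big\|2^{-nR_0}\sum_k\tau_{ES}^{x^n(m,k)}-\theta\Big\|_1.\end{aligned}$$
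The first term has exponentially small expectation by (12) and Lemma 8(b). So does the second, by (11) and the unconditional form of Lemma 8(b).

The outer codebook only has to cover the states $\tau^{x^n}_{ES}$, in which the inner layer has already randomized $U^n$. This is why $U$ is absent from the bound on $R$.

### E. Deterministic Codebook

Let $\zeta_{m,m'}$ be the sum of the two error probabilities for $\sigma^{m,m'}$ and the distance $\frac12\|\sigma^{m,m'}_{E^nS^n}-\theta\|_1$. For some $c>0$ and all large $n$, there is a codebook for which the average of $\zeta_{m,m'}$ is at most $\zeta=2^{-cn}$.

By Markov's inequality, at least half of the values $m$ have an average over $m'$ of at most $2\zeta$. For each such $m$, at least half of the values $m'$ satisfy
$$\zeta_{m,m'}\le4\zeta.\tag{14}$$
Keep that many messages, and renumber the surviving $m'$ separately for each $m$. This is allowed because Alice and the assisted decoder both work with the pair $(m,m')$. Decoder outcomes for discarded messages are reassigned arbitrarily. Each rate falls by at most $1/n$.

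### F. Encoding

Let $\Psi_{G_AG_B}$ purify $\tau_S^{\otimes n}$, with $G_B=S^n$. This state does not depend on the messages. Tracing out $E^n$ and using (14), we get
$$\tfrac12\big\|\sigma^{m,m'}_{S^n}-\tau_S^{\otimes n}\big\|_1\le4\zeta.$$
By the Fuchs–van de Graaf inequalities, these two states have root fidelity at least $1-4\zeta$.

Purify $\sigma^{m,m'}_{S^nA^n}$ with a sufficiently large system $F$. Uhlmann's theorem gives an isometry $G_A\to A^nF$ that maps $\Psi$ to a vector whose overlap with this purification is at least $1-4\zeta$. Let $\mathcal F^{(m,m')}$ apply the isometry and discard $F$. Then
$$\tfrac12\big\|\mathcal F^{(m,m')}(\Psi)-\sigma^{m,m'}_{S^nA^n}\big\|_1\le\sqrt{1-(1-4\zeta)^2}\le\sqrt{8\zeta}.$$

We now have a code in the sense of Definition 1. By monotonicity of the trace distance, its two maximal error probabilities and $\Delta$ are at most $4\zeta+\sqrt{8\zeta}$. Remarks 1 and 2 complete the proof. ∎

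## VI. Proofs of Theorems 4 and 5

Consider a sequence of codes with vanishing average errors and weak secrecy, and write $G=G_B$. By Fano's inequality, data processing and the leakage condition, there is $\epsilon_n\to0$ such that
$$H(M|B^n)\le n\epsilon_n,\qquad H(MM'|B^nG)\le n\epsilon_n,\qquad I(MM';E^nG)\le n\epsilon_n.$$
The last inequality bounds both $I(M;E^nG)$ and $I(M';E^nG|M)$ by $n\epsilon_n$. Since $M$ is classical, we also have $H(M'|B^nGM)\le n\epsilon_n$. The messages are independent and uniform, so (1) gives
$$n(R-2\epsilon_n)\le I(M;B^n)-I(M;E^nG)\le J^{(n)}(M),\tag{15}$$
$$n(R'-2\epsilon_n)\le J^{(n)}(M'|GM),\tag{16}$$
$$n(R+R'-2\epsilon_n)\le J^{(n)}(MM'|G).\tag{17}$$

### A. Capacity Region

Take $X=M$ and $U=M'$ in (6). By (15) and (16),
$$\big([R-2\epsilon_n]_+,[R'-2\epsilon_n]_+\big)\in\tfrac1n\mathcal R(\mathcal N^{\otimes n}).$$
This proves the converse under the weakest criterion. Achievability under all three criteria follows by applying Theorem 3 to each tensor power of $\mathcal N$, filling any leftover channel uses with a fixed input.

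For convexity, run two codes on disjoint blocks, using the tensor product of their resources. Each error probability is at most the sum of those of the two codes, and the leakages add. This proves Theorem 4. ∎

### B. Sum Capacity

By (17) and (3),
$$n(R+R'-2\epsilon_n)\le\sum_iJ_i(MM'|GT_i)\le nW(\mathcal N).$$
Conversely, Theorem 3 with a constant $X$ shows that $(0,W(\mathcal N))$ belongs to the capacity region under every criterion. This proves the two equalities in Theorem 5.

Identity (3) for two channels gives $W(\mathcal N_1\otimes\mathcal N_2)\le W(\mathcal N_1)+W(\mathcal N_2)$, and product states give the reverse inequality. By (15), every achievable pair has $R\le C_{\rm S}(\mathcal N)$, which proves the claim for $C_{\rm S}(\mathcal N)=0$. The claim for isometric channels follows from (1) and (4). ∎

## VII. Proof of Theorem 6

### A. The Earlier Region Vanishes

We first show that, for every quantum system $Z$ and every input state on $ZA$,
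$$I(Z;B)\le\tfrac12I(Z;Y).\tag{18}$$
Let $p_y$ be the distribution of $Y$, and let $\rho_y$ be the state of $Z$ given $Y=y$. By continuity, we may assume that every $p_y$ is positive. For weights $a,b>0$, define
$$\chi(a,\rho;b,\sigma)=\min_\theta\big[aD(\rho\|\theta)+bD(\sigma\|\theta)\big].$$
The minimum is attained at $\theta=(a\rho+b\sigma)/(a+b)$. Thus $\chi$ is $a+b$ times the Holevo information of the normalized binary ensemble. The function $\chi$ is nondecreasing in each weight and homogeneous of degree one in $(a,b)$. It is convex in $\rho$ because $D$ is jointly convex.

Write $\chi_{yy'}=\chi(p_y,\rho_y;p_{y'},\rho_{y'})$. Bob's symbol leaves the two candidates $y,y'$ with probability $(p_y+p_{y'})/2$, and their posterior probabilities are proportional to $p_y,p_{y'}$. Hence
$$I(Z;Y|B)=\tfrac12(\chi_{01}+\chi_{02}+\chi_{12}).$$

Put $\lambda_y=p_y/(p_0+p_1)$ for $y=0,1$. The chain rule, applied to the indicator of $\{Y=2\}$, gives the first line of
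$$\begin{aligned}I(Z;Y)&=\chi_{01}+\chi(p_0+p_1,\lambda_0\rho_0+\lambda_1\rho_1;\,p_2,\rho_2)\\&\le\chi_{01}+\sum_{y=0,1}\chi(p_y,\rho_y;\,\lambda_yp_2,\rho_2)\\&\le\chi_{01}+\chi_{02}+\chi_{12}=2I(Z;Y|B).\end{aligned}$$
The second line uses convexity and homogeneity, and the third uses monotonicity. Since $B$ is generated from $Y$, we have $I(Z;Y)=I(Z;B)+I(Z;Y|B)$. Inequality (18) follows.

Eve's information is $I(Z;E)=\eta I(Z;Y)$. For $\eta\ge\frac12$, therefore, $J(Z)\le0$ for every state. Averaging gives $J(Z|T)\le0$ whenever $T$ is classical. The systems $T_i$ in (3) are classical for this channel, so
$$J^{(n)}(Z|X)\le0\quad\text{for all }n,\text{ all quantum }Z\text{ and all classical }X.\tag{19}$$

With $Z=G_2$, this makes the excess bound in (5) zero for $\mathcal N_\eta^{\otimes n}$. The unconditioned case gives $I(X;B^n)\le I(X;E^n)\le I(X;E^nG_2)$, so the guaranteed bound is zero as well. It also gives $C_{\rm S}(\mathcal N_\eta)=0$, and Theorem 5 yields the stated form of $\mathcal C(\mathcal N_\eta)$.

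### B. An Explicit Positive Rate

Let $w_0,w_1,w_2$ be real unit vectors in $\mathbb C^2$ with pairwise inner products $-\frac12$. Take a uniform classical input $Y$, set $U=Y$, and let $G$ be in the state $w_Y$.

The average state of $G$ is maximally mixed, so $H(Y|G)=\log3-1$ and
$$H(Y|EG)=(1-\eta)(\log3-1).$$
Given $B$, the state of $G$ is an equal mixture of two of the vectors, with eigenvalues $\frac14$ and $\frac34$. Hence
$$H(Y|BG)=1-h_2(\tfrac14)=\tfrac34\log3-1.$$
At $\eta=\frac12$, the difference is $J(Y|G)=\frac12-\frac14\log3=\frac14\log\frac43$.

### C. Positivity for Every $\eta<1$

We use a logarithmic singularity of the entropy, a technique developed by Siddhu [22]. Consider states $\rho_0,\rho_1$ with probabilities $1-\epsilon,\epsilon$, and let $\Pi$ project onto $\ker\rho_0$. Their Holevo information is
$$\kappa\,\epsilon\log(1/\epsilon)+O(\epsilon),\qquad\kappa=\mathrm{Tr}[\Pi\rho_1].\tag{20}$$
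Indeed, mixing moves the positive eigenvalues of $\rho_0$ by $O(\epsilon)$. The remaining eigenvalues are $\epsilon\mu_j+O(\epsilon^2)$, where $\mu_j$ are the eigenvalues of $\Pi\rho_1\Pi$ on $\ker\rho_0$.

Embed the vectors $w_y$ in $\mathbb C^3$, and let $z$ be a unit vector orthogonal to them. For $0<s<1$, put
$$u_y=\sqrt{1-s}\,w_y+\sqrt s\,z.$$
Let $Y$ be uniform, and let $U$ be an independent bit with $\Pr(U=1)=\epsilon$. Prepare $G$ in the state $u_Y$ if $U=0$, and in the state $z$ if $U=1$. The coefficient $\kappa$ in (20) takes the following values.

- For $I(U;G)$, we have $\kappa=0$, because the $u_y$ span $\mathbb C^3$.
- For $I(U;YG)$, we have $\kappa=1-|\langle z,u_y\rangle|^2=1-s$.
- For $I(U;BG)$, $\kappa$ is the squared distance from $z$ to the span of two distinct vectors $u_y,u_{y'}$. Their difference is orthogonal to $z$ and to their sum. Their sum has squared norm $1+3s$ and inner product $2\sqrt s$ with $z$. Thus $\kappa=1-\frac{4s}{1+3s}=\frac{1-s}{1+3s}$.

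Since $I(U;EG)=\eta I(U;YG)+(1-\eta)I(U;G)$, we obtain
$$J(U|G)=(1-s)\Big(\frac1{1+3s}-\eta\Big)\,\epsilon\log\frac1\epsilon+O(\epsilon).$$
Fix $s$ with $\eta(1+3s)<1$. The right side is then positive for small $\epsilon$, so $W(\mathcal N_\eta)>0$. ∎

## VIII. Proof of Theorem 7

Throughout this section $J\ge0$. By (2), $J$ cannot decrease when a system is added to its first argument, or is moved there from the conditioning.

### A. Reduction of the Auxiliaries

Taking $G$ trivial shows that $\mathcal R_0\subseteq\mathcal R$. For the reverse inclusion, take any state in (6) and purify each $\omega^x_{UGA}$ with a system $F$. Then
$$[I(X;B)-I(X;EG)]_+\le J(X),\qquad 0\le J(U|GX)\le J(UGF|X).$$

For a state $\rho$ on $A$, define
$$f(\rho)=H(\mathcal L(\rho))-H(\overline{\mathcal L}(\rho)),\qquad g(\rho)=J(U)_\psi,$$
where $\psi_{UA}$ is any purification of $\rho$. Both functions are continuous, and a purifying system of dimension $d_A$ suffices. With $\rho_x=\omega^x_A$ and $\bar\rho=\sum_xp(x)\rho_x$, the two upper bounds above equal
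$$f(\bar\rho)-\sum_xp(x)f(\rho_x)\qquad\text{and}\qquad\sum_xp(x)g(\rho_x).\tag{21}$$

The map $\rho\mapsto(\rho,f(\rho),g(\rho))$ has a compact connected image in a real affine space of dimension $d_A^2+1$. By the Fenchel–Eggleston–Carathéodory theorem [25], every point of its convex hull is a mixture of at most $d_A^2+1$ image points. So (21) can be preserved with $|\mathcal X|\le d_A^2+1$. This proves $\mathcal R=\mathcal R_0$, and the dimension bounds give compactness.

To prove convexity, mix two ensembles with a classical label $T$, and use $(T,X)$ in place of $X$. The excess bound is the average of the two original excess bounds. The guaranteed bound $J(TX)$ is at least the average $J(X|T)$. This proves (a).

We record a consequence. For any $\omega_{XUA}$ with classical $X$, both $(J(X),J(U|X))$ and $(0,J(XU))$ lie in $\mathcal R=\mathcal R_0$. By convexity and (2),
$$\{(R,R'):R\le J(X),\ R+R'\le J(XU)\}\subseteq\mathcal R_0(\mathcal N).\tag{22}$$

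### B. Entanglement-Breaking Main Channel

Only the converse is needed. The channel $\mathcal L$ consists of a measurement with a finite outcome $Y$, followed by a state preparation. By degradedness, Eve's marginal output can also be prepared from $Y$.

Take a code as in Section VI, and fix $i$. Measure every input except $A_i$, keep the outcomes $Y_{\setminus i}$, and prepare $T_i$ from them. This reproduces the joint state of $MM'GT_iA_i$. Therefore,
$$J_i(M|T_i)\le J_i(MT_iY_{\setminus i})=J_i(MY_{\setminus i}),$$
$$J_i(MM'|GT_i)\le J_i(MM'GT_iY_{\setminus i})=J_i(MM'GY_{\setminus i}).$$
The equalities hold because $T_i$ is generated from the classical system $Y_{\setminus i}$.

Let $K$ be uniform on $[1:n]$, and set
$$X=(K,M,Y_{\setminus K}),\qquad U=(M',G),\qquad A=A_K.$$
Combining (15), (17) and (3) with the inequalities above gives
$$R-2\epsilon_n\le J(MY_{\setminus K}|K)\le J(X),$$
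$$R+R'-2\epsilon_n\le J(MM'GY_{\setminus K}|K)\le J(XU).$$
Since $X$ is classical, (22) applies. Letting $n\to\infty$ and using compactness, we get $(R,R')\in\mathcal R_0(\mathcal N)$. This proves (b).

### C. Isometric Channel

A pure input $\psi_{UA}$ gives a pure output on $UBE$. Thus $H(UE)=H(B)$ and $H(UB)=H(E)$, so that $g=2f$. The pair (21) becomes
$$\big(f(\bar\rho)-t,\ 2t\big),\qquad t=\sum_xp(x)f(\rho_x).$$
Hence every point of $\mathcal R_0$ satisfies $2R+R'\le2f(\bar\rho)\le2Q$.

Now let $\bar\rho$ maximize $f$. A decomposition into pure states has $t=0$ and gives the point $(Q,0)$. A constant $X$ gives $(0,2Q)$. By convexity, $\mathcal R_0$ is the whole triangle.

The channel $\mathcal N^{\otimes n}$ is also degraded and isometric. Its maximal coherent information is $nQ$, by additivity for degradable channels [19]. Thus $\frac1n\mathcal R(\mathcal N^{\otimes n})$ is the same triangle for every $n$, and Theorem 4 proves (c). ∎

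## IX. Summary and Discussion

We have given a regularized capacity formula under interception for all finite-dimensional memoryless wiretap channels, a single-letter formula for the sum capacity, and single-letter regions for two classes of degraded channels.

### A. Entanglement as Side Information

In (5), the whole resource is charged against the guaranteed rate. In (6), only the conditioning system $G$ is charged. For degraded channels, $G$ can be omitted, and the guaranteed rate takes the usual form $I(X;B)-I(X;E)$. For general channels it cannot be omitted: by (19), the channel $\mathcal N_\eta$ gives zero rates in (6) at every blocklength if $G$ is trivial or classical.

### B. Single Letterization

The equality $\mathcal C=\mathcal R_0$ fails for some degraded channels. With a trivial eavesdropper, the largest guaranteed rate in $\mathcal R_0$ is the Holevo information of $\mathcal L$, while the largest in $\mathcal C$ is its classical capacity. These can differ [20]. So some restriction beyond degradedness is needed in Theorem 7(b) and (c).

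Formula (7) involves one channel use, but without dimension bounds it does not give an algorithm for evaluating $W$. The same limitation applies to formula (4), which is its isometric case up to a factor of two. We also leave open the exact value of $W(\mathcal N_\eta)$.

## Appendix: Proof of Lemma 8

Let $\{q(v),\sigma_v\}$ be an ensemble with mean $\sigma$. Draw $N$ codewords independently from $q$, and let $0<s<1$. We use two published one-shot bounds.

First, there is a decoder whose expected average error is at most [23]
$$4N^s\sum_vq(v)\,\mathrm{Tr}[\sigma_v^{1-s}\sigma^s].$$
Second, by [24, Theorem 1] with order $1+s$ and reference state $\sigma$,
$$\tfrac12\,\mathbb E\Big\|\frac1N\sum_j\sigma_{V(j)}-\sigma\Big\|_1\le\Big(N^{-s}\sum_vq(v)\,\widetilde Q_s(\sigma_v\|\sigma)\Big)^{1/(1+s)}.$$
Here $\widetilde Q_s(\rho\|\sigma)=\mathrm{Tr}\big[(\sigma^{-s/(2+2s)}\rho\,\sigma^{-s/(2+2s)})^{1+s}\big]$, with inverses taken on the support.

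Apply both bounds given $X^n=x^n$. The sums factor over the $n$ positions. Define
$$a(s)=\sum_{x,v}p(x,v)\,\mathrm{Tr}\big[(\tau_Z^{x,v})^{1-s}(\tau_Z^x)^s\big],\qquad b(s)=\sum_{x,v}p(x,v)\,\widetilde Q_s(\tau_Z^{x,v}\|\tau_Z^x).$$
Averaging over $X^n$, with Jensen's inequality for the second bound, gives
$$4N^sa(s)^n\qquad\text{and}\qquad\big(N^{-s}b(s)^n\big)^{1/(1+s)}.$$

The quantities $-\frac1s\log a(s)$ and $\frac1s\log b(s)$ are the Petz and sandwiched Rényi divergences, of orders $1-s$ and $1+s$, between $\tau_{XVZ}$ and $\sum_{x,v}p(x,v)|x,v\rangle\langle x,v|\otimes\tau^x_Z$. As $s\downarrow0$, both tend to the relative entropy of these states, which is $I(V;Z|X)$. Under the respective rate conditions, a sufficiently small fixed $s$ therefore makes each bound exponentially small. ∎
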